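# EFFICIENT RECURSIVE KERNEL REGRESSION AT LONG LAGS WITH LIMITED MEMORY

Claude

*Autonomous unpublished manuscript*

Let $\{(X_i,Y_i)\}$ be strictly stationary, with $X_i\in\mathbb R^d$ and $Y_i$ bounded, and suppose that $Y_i$ is seen $\tau$ steps after $X_i$. The regression function $m$ and the design density have known Hölder smoothness $s$. The value $m(x)$ is to be estimated by a recursion that runs for a known number $n$ of steps and stores $B$ bits. Put $k=nB/\tau$ and $N=2sk/(d\log_2k)$, and let $\tau=o(n)$, $B/\log n\to\infty$ and $N=o(n^{2s/(2s+d)})$. Under an $\alpha$-mixing rate and density bounds, we construct a randomized recursive kernel estimate whose error, multiplied by $N^{1/2}$, is asymptotically normal at almost every $x$. The limiting standard deviation is the mean, given $X_0=x$, of the standard deviation of $Y_0$ given the whole covariate sequence. Its square is shown to be the exact local asymptotic minimax risk among all recursions, around Markov chains of finite order with a continuous positive transition density on a compact set. For autoregression on a fixed number of arbitrarily spaced lags, the minimax rate is also determined, logarithms included, under density and covariance bounds and for $B\ge C\log^2n$.

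*AMS 2020 subject classifications.* Primary 62G08, 62M10; secondary 62C20, 62L12.

*Key words and phrases.* Recursive kernel estimate, memory constraint, delayed response, asymptotic normality, local asymptotic minimax bound, strong mixing.

## 1. Introduction and statement of the problem

A stationary series $Z_1,Z_2,\dots$ is watched as it unfolds, and one wishes to learn how a function $Y_i$ of a later value depends on a vector $X_i$ of earlier ones. The target is $m(x)=E(Y_0\mid X_0=x)$. With this forecasting problem in view, Roussas and Tran (1992) studied the estimate

$$
\sum_{i=1}^n b_i^{-d}Y_iK\Big(\frac{x-X_i}{b_i}\Big)\Big/\sum_{i=1}^n b_i^{-d}K\Big(\frac{x-X_i}{b_i}\Big).\tag{1.1}
$$

They proved it asymptotically normal under strong mixing. Its variance is proportional to $\operatorname{var}(Y_0\mid X_0=x)\int K^2/f(x)$, where $f$ is the density of $X_0$. Two running sums suffice to update (1.1), which makes it attractive for very long series.

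That count of the storage assumes that $X_i$ and $Y_i$ are available together. In forecasting they are not. At horizon $\tau$, something about each of the last $\tau$ covariates must be held until its response arrives, and for long horizons this is the dominant cost. We ask what the best recursive estimate can achieve when this cost is counted.

A *recursion with $B$ bits* is a scheme

$$
S_i=\Phi_i(S_{i-1},Z_i,\xi_i)\in\{0,1\}^B,\qquad i=1,\dots,n,\tag{1.2}
$$

whose output is a function of $S_n$. Here $S_0$ is fixed, and the $\xi_i$ are independent uniform variables, independent of the data. The measurable maps $\Phi_i$ are arbitrary and may depend on $n$, on the lags and on the points of estimation.

We first take $Z_i=(X_i,Y_{i-\tau})$. For smoothness $s$, put

$$
k=\frac{nB}{\tau},\qquad N=\frac{2s}{d}\,\frac{k}{\log_2k}.\tag{1.3}
$$

With $\mathcal X=\sigma(X_i,\ i\in\mathbb Z)$, put also

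$$
\varsigma=\operatorname{var}(Y_0\mid\mathcal X)^{1/2},\qquad \sigma_*(x)=E(\varsigma\mid X_0=x).\tag{1.4}
$$

Under the conditions of Section 2, which say in particular that memory is the binding constraint, the optimal mean squared error is asymptotic to $\sigma_*^2(x)/N$. It is attained by an asymptotically normal estimate with negligible bias.

This differs from the classical theory in three ways. Dimension and smoothness leave the exponent of the rate and survive only in the factor $2s/d$. The design density and the kernel leave the variance. Finally, serial dependence enters the variance, although Remark 3.1 of Roussas and Tran (1992) records a referee's comment on its absence from theirs.

We then treat autoregression on several lags. Each gap between lags contributes a term to the minimax risk, and the exponent of that term counts only the covariates that arrive after the gap.

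Recursive regression estimates go back to Ahmad and Lin (1976) and Devroye and Wagner (1980). The efficiency of on-line density estimates was studied by Hall and Patil (1994). For estimation with limited memory, see Steinhardt and Duchi (2015), Quan and Lin (2022), Wu, Wang and Deng (2026) and the survey of Berg, Ordentlich and Shayevitz (2024). In the regression problems of these papers, a covariate arrives together with its response.

The closest work concerns two parties, one holding the $X_i$ and the other the $Y_i$ of an independent sample, who may exchange $k$ bits. See Zhang and Berger (1988), Ahlswede and Burnashev (1990) and Han and Amari (1998). Hadar and Shayevitz (2019) estimated a correlation by transmitting the index of an informative observation. Hadar, Liu, Polyanskiy and Shayevitz (2019) found the exact minimax constant for that problem, and the local risk up to a bounded factor. We adapt their device of moving the parameter by common randomness. Liu (2023) showed that a joint density at a point is estimated at the rate $(\log k/k)^{2s/(2s+d)}$ by one-way communication, where each party has $d$ coordinates. Thus the logarithm, and the disappearance of the sender's dimension, already occur in Liu's theorem.

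To our knowledge, the exact local constant in a nonparametric problem of this kind, the role of $\sigma_*$ and the rates for general lags are new. The estimate combines kernel smoothing with the double sampling of Neyman (1938), the weights of Horvitz and Thompson (1952) and reservoir sampling [see Vitter (1985)].

Section 2 lists the assumptions and states Theorems 2.1–2.3, which are proved in Sections 3–5. Several computations are left to the Appendix. We write $|A|$ for Lebesgue measure, $D=(0,1)^d$, and $C$ for positive constants that may change from line to line. Limits are as $n\to\infty$.

## 2. Assumptions and statement of main results

Let $s>0$ be known. The Hölder norm of order $s$ bounds all derivatives of order less than $s$, together with the Hölder constants of exponent $s-\lceil s\rceil+1$ of those of order $\lceil s\rceil-1$. The strong mixing coefficients are denoted by $\alpha(l)$.

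**Assumption A.1.** The sequence $\{(X_i,Y_i)\}_{i\in\mathbb Z}$ is strictly stationary, $|Y_i|\le1$, and for some $L\ge1$:

(i) $\alpha(l)\le Ll^{-2}$ for $l\ge1$.

(ii) $P(X_0\in A,\ X_l\in A)\le L|A|^2$ for Borel sets $A\subset D$ and $l\ge L$.

(iii) On $D$, $X_0$ has a density $f\ge1/L$, and both $f$ and $w=mf$ have Hölder norm of order $s$ at most $L$.

The set of such laws is denoted by $\mathcal P(L)$. We write $P_n\to P$ if all these laws lie in one class $\mathcal P(L)$ and each finite-dimensional marginal of $P_n$ has a density, with respect to that of $P$, which tends uniformly to 1.

**Assumption A.2.** The observations are $Z_i=(X_i,Y_{i-\tau})$, $1\le i\le n$, and the integers $\tau=\tau_n$ and $B=B_n$ satisfy:

(i) $\tau=o(n)$ and $B/\log n\to\infty$.

(ii) $N=o(n^{2s/(2s+d)})$.

Part (ii) says that $1/N$ is of larger order than the risk attainable with unlimited memory [Stone (1980)].

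**Assumption A.3.** The sequence $\{(X_i,Y_i)\}$ is a Markov chain of finite order $\kappa$ on $[0,1]^d\times[-1,1]$. Its transition density, with respect to the product of Lebesgue measure and some probability measure on $[-1,1]$, is continuous and positive.

No continuity of $\sigma_*$ is assumed. Instead we exclude a null set of points. Fix finite Borel partitions $\Pi_1,\Pi_2,\dots$ of $\mathbb R^d$, each refining the preceding one, that together generate the Borel sets. Let $W_i^q$ list the cells of $\Pi_q$ containing $X_{i+j}$, $0<|j|\le q$. Let $\mathcal H$ be the countable family of variables

$$
H=\frac12\left\{\frac{[Y_0-\mu(W_0^q)]^2}{\rho(W_0^q)}+\rho(W_0^q)\right\},\tag{2.1}
$$

where $q\ge1$ and the functions $\mu$ and $\rho>0$ take rational values. Call $x\in D$ *regular* if it is a Lebesgue point of $\sigma_*$ and of every $E(H\mid X_0=\cdot)$, and if

$$
\inf_{H\in\mathcal H}E(H\mid X_0=x)=\sigma_*(x).\tag{2.2}
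$$

Almost every point of $D$ is regular (see Section A.1).

**Theorem 2.1.** *Let Assumption A.2 hold. Let $x_1,\dots,x_J$ be distinct points of $D$, and let $\lambda_1,\dots,\lambda_J$ be positive numbers with sum 1. For all large $n$ there is a recursion with $B$ bits, not depending on $P$ or $L$, whose outputs $\hat m_n(x_j)$ have the following properties. If $P$ satisfies Assumption A.1 and the $x_j$ are regular for $P$, then*

$$
\Big(N^{1/2}[\hat m_n(x_j)-m(x_j)]\Big)_{j\le J}\to_d\mathcal N\Big(0,\operatorname{diag}\big(\sigma_*^2(x_j)/\lambda_j\big)\Big).\tag{2.3}
$$

*Moreover, for every sequence $P_n\to P$, with regression functions $m_{P_n}$,*

$$
\limsup N\,E_{P_n}[\hat m_n(x_j)-m_{P_n}(x_j)]^2\le\sigma_*^2(x_j)/\lambda_j.\tag{2.4}
$$

**Theorem 2.2.** *Let Assumptions A.1–A.3 hold, let $x_1,\dots,x_J$ be distinct regular points, and let $\omega_1,\dots,\omega_J\ge0$. For every sequence of recursions with $B$ bits and outputs $\tilde m_n(x_j)$, and every $\varepsilon>0$, there is a sequence $P_n\to P$ such that*

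$$
\liminf N\sum_{j=1}^J\omega_j^2E_{P_n}[\tilde m_n(x_j)-m_{P_n}(x_j)]^2\ge\Big(\sum_{j=1}^J\omega_j\sigma_*(x_j)\Big)^2-\varepsilon.\tag{2.5}
$$

**Remark 2.1.** For $J=1$, the two theorems identify the local asymptotic minimax risk as $\sigma_*^2(x)/N$. For $J\ge2$ and positive $\sigma_*(x_j)$, the choice $\omega_j=\lambda_j/\sigma_*(x_j)$ makes (2.4) and (2.5) meet. Hence none of the bounds (2.4) can be lowered without raising another. The points compete for memory, whereas in Theorem 2.3 of Roussas and Tran (1992) further points cost no accuracy.

**Remark 2.2.** Always $\sigma_*^2(x)\le\operatorname{var}(Y_0\mid X_0=x)$, with equality for independent pairs. The ratio can be arbitrarily small. For example, let the $X_i$ be independent and uniform on $D$. Given $\mathcal X$, let the $Y_i$ be independent Bernoulli variables with means $\vartheta(X_{i-1},X_i)$, where $\vartheta$ is smooth and $0<\vartheta<1$ on $[0,1]^{2d}$. Assumptions A.1 and A.3 hold, and

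$$
\sigma_*(x)=\int_D\{\vartheta(u,x)[1-\vartheta(u,x)]\}^{1/2}du,\qquad \operatorname{var}(Y_0\mid X_0=x)=m(x)[1-m(x)].
$$

The first quantity can be close to 0 while $m(x)=1/2$.

We turn to a single series $\{Z_i\}$ in $\mathbb R^d$. Fix $p\ge1$ and a Borel function $\varphi$, with $|\varphi|\le1$, that is not almost everywhere constant on $D$. For integers $0=t_1<\dots<t_{p+1}\le n/2$, set

$$
X_i=(Z_{i+t_1},\dots,Z_{i+t_p}),\qquad Y_i=\varphi(Z_{i+t_{p+1}}),\qquad g_l=t_{l+1}-t_l,\qquad k_l=\frac{nB}{g_l}.
$$

**Assumption A.4.** The series $\{Z_i\}$ is strictly stationary, and:

(i) $P(Z_0\in A\mid Z_{-1},Z_{-2},\dots)\le L|A|$ for Borel sets $A\subset D$.

(ii) $\sum_{l\in\mathbb Z}|\operatorname{cov}(F(X_0,Y_0),F(X_l,Y_l))|\le L|A|$ whenever $A\subset D^p$ is a cube and $|F(u,y)|\le1_A(u)$.

(iii) Assumption A.1(iii) holds with $D^p$ in place of $D$.

Parts (i) and (ii) permit strong dependence at long lags. For instance, they hold with $L$ independent of $\tau$ for $Z_i=M(Z_{i-\tau},\dots,Z_{i-p\tau})+e_i$, if $M$ is bounded and the $e_i$ are independent with a common bounded, continuous, positive density. This series interleaves $\tau$ independent, uniformly ergodic chains.

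**Theorem 2.3.** *Fix $p,d,s,\varphi$, a point $x\in D^p$ and a sufficiently large $L$. There is a constant $C_0$ such that, for all large $n$, all lags as above and all $B\ge C_0\log^2n$,*

$$
\inf_{\tilde m_n}\sup_PE[\tilde m_n-m(x)]^2\asymp n^{-2s/(2s+pd)}+\sum_{l=1}^p\Big(\frac{\log k_l}{k_l}\Big)^{2s/(2s+(p-l)d)}.\tag{2.6}
$$

*The infimum is over recursions with $B$ bits, and the supremum is over laws satisfying Assumption A.4. The implied constants do not depend on $n$, $B$ or the lags.*

**Remark 2.3.** Within this range of $B$, the unrestricted rate $n^{-2s/(2s+pd)}$ is attainable if and only if $B$ is at least of order $\max_l g_l\,n^{-ld/(2s+pd)}\log n$.

## 3. Proof of Theorem 2.1

Take first $J=1$ and write $x=x_1$. In Sections 3.1 and 3.2 an integer $q\ge3$ is fixed. There, constants may depend on $q$, and all estimates are uniform over $P\in\mathcal P(q)$.

### 3.1. Construction of the estimate

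Let $K_0$ be the uniform density on the unit ball. There is a bounded kernel $K$ of compact support (see Section A.2) such that

$$
\int K=1,\qquad\int u^\beta K(u)\,du=0\quad(0<|\beta|\le\lceil s\rceil),\qquad\int|K-K_0|\le\frac1q.\tag{3.1}
$$

Choose $\Omega\to\infty$ with $\Omega\le\log N$ and $\Omega N=o(n^{2s/(2s+d)})$. Put

$$
h=(\Omega N)^{-1/(2s)},\qquad r=\lfloor nh^{2s+d}\rfloor,\qquad\ell=\Big\lfloor\frac{\tau}{qr}\Big\rfloor,\qquad a=\Big\lfloor\frac{\tau N}{(q+4)n}\Big\rfloor.
$$

Assumption A.2 gives $\log k=O(\log n)$ and

$$
r\to\infty,\qquad a\to\infty,\qquad\frac\ell a\asymp\Omega h^{-d},\qquad\log_2\frac\ell a\sim\frac d{2s}\log_2k.\tag{3.2}
$$

For $i\ge1$, write $K_i=h^{-d}K((X_i-x)/h)$ and $W_i=W_i^q$. If $F_i$ is a function of $(X_{i-q},\dots,X_{i+q},Y_i)$ with $|F_i|\le|K_i|$, then for every finite set $I$ of indices (see Section A.3),

$$
\operatorname{var}\Big(\sum_{i\in I}F_i\Big)\le Ch^{-d}\,\#I.\tag{3.3}
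$$

Only indices $i\le n-\tau$ that are multiples of $r$ will contribute terms to the estimate. This restriction shortens the description of a stored index. Divide these indices into consecutive blocks of $\ell$, discarding any remainder. The first $G_0=\lfloor n/\tau\rfloor$ blocks are *pilot* blocks. The next $q+3$ are skipped while the pilot responses arrive. The remaining $G$ are *main* blocks. Thus

$$
G\sim\frac{(q-1)n}{\tau},\qquad aG\sim\frac{q-1}{q+4}\,N.
$$

Each pilot or main block is sampled as follows. At time $i+q$, when $W_i$ is known, the index $i$ is *selected* by an independent coin with a probability $\pi_i$ given below. Let $R_i$ indicate selection, and let $\nu_b$ be the number selected in block $b$. The first $a$ selected indices are stored. For $\nu>a$, the $\nu$th selected index replaces a uniformly chosen stored one with probability $a/\nu$. At the end of the block, the stored indices form a simple random sample of size $\min(a,\nu_b)$ from those selected.

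Each index is stored with $W_i$ and the sign of $K_i$. A block is complete before its first response arrives. Suppose that $z_i/\pi_i$ is determined by $W_i$, the sign of $K_i$, $Y_i$ and stored constants, with $0/0=0$. Then the recursion can accumulate

$$
T(z)=\sum_b\max(1,\nu_b/a)\sum_{i\text{ stored in }b}z_i/\pi_i.\tag{3.4}
$$

In the pilot blocks, take $\pi_i=(a/\ell)|K_i|$. For each possible value $c$ of $W_i$ and for $j=0,1,2$, estimate

$$
e_{cj}=E\big[|K_i|Y_i^j1(W_i=c)\big]
$$

by $\hat e_{cj}=T(z)/(\ell G_0)$, where $z_i=|K_i|Y_i^j1(W_i=c)$. Define

$$
p_c=e_{c0},\qquad\mu_c=e_{c1}/p_c,\qquad\sigma_c^2=e_{c2}/p_c-\mu_c^2,\qquad\rho_c=\sigma_c+1/q.
$$

Let $\hat\mu_c\in[-1,1]$ and $\hat\rho_c\in[1/q,2]$ be the same functions of the $\hat e_{cj}$, and put

$$
\hat\Sigma=\max\Big\{q^{-2},\ \sum_c\min(\hat e_{c0},2q)\hat\rho_c\Big\}.
$$

In the main blocks, take

$$
\pi_i=\frac a\ell\,|K_i|\,\frac{\hat\rho_{W_i}}{\hat\Sigma},\qquad z_i=K_i(Y_i-\hat\mu_{W_i}).
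$$

In both phases $\pi_i\le C/\Omega$, by (3.2), so these are probabilities for large $n$. With all sums now over the main blocks, define

$$
\bar f=\frac1{\ell G}\sum_iK_i,\qquad\hat w=\frac1{\ell G}\Big\{\sum_iK_i\hat\mu_{W_i}+T(z)\Big\},\qquad\hat m_n(x)=\frac{\hat w}{\max(\bar f,1/q)}.\tag{3.5}
$$

We count the memory. The record of one block consists of $\nu_b$ and at most $a$ marked positions out of $\ell$. It has at most $(\ell+1)(C\ell/a)^a$ possible values. By (3.2) and (1.3), it occupies at most $(1+o(1))B/(q+4)$ bits. It is erased after the last response of the block, so at most $q+3$ records exist at a time.

The rest of the state consists of a bounded number of cells, counters and real numbers. The real numbers are bounded by a power of $n$. Keeping them to a sufficiently high negative power of $n$ takes $O(\log n)=o(B)$ bits and affects none of the estimates below. The total is therefore at most $B$ for large $n$.

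### 3.2. Expansion of the error

Let $\mathcal D$ be generated by all the data and the pilot coins. Put $T'(z)=\sum_iR_iz_i/\pi_i$. Then $\hat w=\bar w+\zeta+\zeta'$, where

$$
\bar w=\frac1{\ell G}\sum_iK_iY_i,\qquad\zeta=\frac1{\ell G}\sum_i(R_i-\pi_i)\frac{z_i}{\pi_i},\qquad\zeta'=\frac{T(z)-T'(z)}{\ell G}.
$$

Taylor's formula, (3.1) and (3.3) give

$$
E[\bar w-w(x)]^2+E[\bar f-f(x)]^2\le Ch^{2s}+\frac C{\ell Gh^d}\le\frac C{\Omega N}.\tag{3.6}
$$

It is shown in Section A.4 that

$$
NE\zeta'^2\to0,\qquad E\big|N\operatorname{var}(\zeta\mid\mathcal D)-v_{n,q}\big|\to0,\tag{3.7}
$$

where

$$
v_{n,q}=\frac{q+4}{q-1}\Big(\sum_cp_c\rho_c\Big)\Big(\sum_c\frac{p_c\sigma_c^2}{\rho_c}\Big).
$$

The variable $1/\max(\bar f,1/q)$ is bounded and $\mathcal D$-measurable, and its difference from $1/f(x)$ tends to 0 in probability. Hence (3.6) and (3.7) imply

$$
N^{1/2}[\hat m_n(x)-m(x)]-N^{1/2}\zeta/f(x)\to0\quad\text{in }L^2.\tag{3.8}
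$$

Given $\mathcal D$, the variable $N^{1/2}\zeta/f(x)$ is a sum of independent centered terms. Each is bounded by $CN^{-1/2}$, because $|z_i/\pi_i|\le C\ell/a$.

### 3.3. Identification of the variance

For each $q$, choose $n_q$, increasing in $q$, with the following property. For $n\ge n_q$, the construction is well defined, its window lies in $D$, and it uses at most $B$ bits. Further, the errors in (3.7) and (3.8) and the bound on the summands are below $1/q$ throughout $\mathcal P(q)$. Use the value $q$ when $n_q\le n<n_{q+1}$. This defines $q=q_n\to\infty$ without reference to $P$.

Consider laws in a fixed class $\mathcal P(L)$. We have $\sum_cp_c\le2L$ and $\sigma_c-1/q\le\sigma_c^2/\rho_c\le\sigma_c$. Therefore

$$
v_{n,q}=\Sigma_n^2+O(1/q),\qquad\Sigma_n=\sum_cp_c\sigma_c,
$$

with a constant depending only on $L$. Put $\mathcal K_n=h^{-d}|K((X_0-x)/h)|$. Minimizing separately for each $c$ shows that

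$$
\Sigma_n=\inf E(\mathcal K_nH),\tag{3.9}
$$

where the infimum is over the variables (2.1) of level $q_n$.

Every such $H$ satisfies $E(H\mid\mathcal X)\ge\varsigma$. For a fixed $P$, (3.1) and the Lebesgue point property therefore give $\liminf\Sigma_n\ge f(x)\sigma_*(x)$.

Conversely, any fixed $H\in\mathcal H$ is bounded and nonnegative, and is admissible in (3.9) for large $n$. Along any sequence $P_n\to P$,

$$
\Sigma_n\le E_{P_n}(\mathcal K_nH)\le(1+o(1))E_P(\mathcal K_nH)\to f(x)E(H\mid X_0=x).
$$

By (2.2), $\limsup\Sigma_n\le f(x)\sigma_*(x)$. The design density of $P_n$ at $x$ tends to $f(x)$, so (2.4) follows from (3.7) and (3.8).

For fixed $P$, the conditional variance of $N^{1/2}\zeta/f(x)$ tends to $\sigma_*^2(x)$ in $L^1$. Its summands tend uniformly to 0. By Lindeberg's theorem, its conditional characteristic function converges in probability to that of $\mathcal N(0,\sigma_*^2(x))$. This proves (2.3) for $J=1$.

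For general $J$, run the construction at $x_j$ with $\lfloor\lambda_jB\rfloor$ bits, using separate coins for each $j$. This replaces $N$ by $(\lambda_j+o(1))N$. Given the data and all pilot coins, the $J$ variables $\zeta$ are independent, so their conditional characteristic functions multiply. $\square$

## 4. Proof of Theorem 2.2

### 4.1. The information carried across a gap

Let $\mathcal T\subset\{1,\dots,n\}$, and give each $i\in\mathcal T$ a type $j(i)\le J$. Under a law $Q_0$, let the random vectors $A_i$ and $V_i$, $i\in\mathcal T$, all be independent. Let $\psi_i=\psi_i(A_i)$ and $\gamma_i=\gamma_i(V_i)$ have mean 0 and satisfy

$$
|\psi_i|\le1,\qquad E\psi_i^2\le\varpi<e^{-1},\qquad|\gamma_i|\le\Gamma,\qquad E\gamma_i^2\le v.
$$

For $\theta\in[-\delta,\delta]^J$, where $0<\delta\Gamma<1$, define

$$
\frac{dQ_\theta}{dQ_0}=\prod_{i\in\mathcal T}\big(1+\theta_{j(i)}\psi_i\gamma_i\big).\tag{4.1}
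$$

**Lemma 4.1.** *Consider a recursion with $B$ bits whose inputs are coordinates of these vectors. Suppose that, for an integer $g\ge1$, it reads $A_i$ only at times $\le i$ and $V_i$ only at times $\ge i+g$. Give the $\theta_j$ independent priors with density $\delta^{-1}\cos^2(\pi\theta_j/2\delta)$. Then any outputs $\tilde\theta_j$ and any $c_j\ge0$ satisfy*

$$
\sum_jc_j^2E(\tilde\theta_j-\theta_j)^2\ge\frac{(\sum_jc_j)^2}{\mathcal I+J\pi^2/\delta^2},\qquad\mathcal I=\frac{v\lceil n/g\rceil B\log2}{(1-\delta\Gamma)^2[\log(1/\varpi)-1]}.\tag{4.2}
$$

**Proof.** By conditioning on its coins, we may take the recursion to be deterministic. The probabilities of the values of $S_n$ are polynomials in $\theta$, and their support does not depend on $\theta$. Let $I_j(\theta)$ be the Fisher information of $S_n$ for $\theta_j$. We show that $\sum_jI_j(\theta)\le\mathcal I$.

*The case $\theta=0$.* Expectations in this step are under $Q_0$. We have

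$$
I_j(0)=E\Big[E\Big(\sum_{j(i)=j}\psi_i\gamma_i\Bigm|S_n\Big)^2\Big].
$$

Divide $\{1,\dots,n\}$ into $\lceil n/g\rceil$ intervals of at most $g$ integers. For the interval with right endpoint $t$, let $\mathcal F_t$ be generated by $S_t$, all the $V_i$, and the $A_i$ with $i>t$. For $i$ in that interval, put $\bar\psi_i=E(\psi_i\mid\mathcal F_t)$. Both $S_n$ and $\gamma_i$ are $\mathcal F_t$-measurable, so

$$
E(\psi_i\gamma_i\mid S_n)=E(\bar\psi_i\gamma_i\mid S_n).
$$

The vectors $V_{i'}$ with $i'\ge i$ are unread at time $t$. They are independent of $\psi_i$ and the other generators of $\mathcal F_t$ taken together, so $\bar\psi_i$ does not involve them. Consequently $\gamma_i$ is independent of $\bar\psi_i$, and for $i<i'$ the centered variable $\gamma_{i'}$ is independent of $(\bar\psi_i,\gamma_i,\bar\psi_{i'})$. The variables $\bar\psi_i\gamma_i$ are thus orthogonal, and

$$
\sum_jI_j(0)\le v\sum_{i\in\mathcal T}E\bar\psi_i^2.\tag{4.3}
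$$

If $Q$ is any law for $A_i$ and $\Delta$ is its relative entropy with respect to the law of $A_i$ under $Q_0$, then (see Section A.5)

$$
(E_Q\psi_i)^2\le\frac{\Delta}{\log(1/\varpi)-1}.\tag{4.4}
$$

Apply this to the conditional law of $A_i$ given $\mathcal F_t$. The mean of $\Delta$ is then the mutual information between $A_i$ and $\mathcal F_t$. The $A_i$ of one interval are independent, so the sum of these informations is at most the information between their whole collection and $\mathcal F_t$. That collection is independent of the generators of $\mathcal F_t$ other than $S_t$. The last information is therefore at most the entropy of $S_t$, hence at most $B\log2$. Summing over the intervals in (4.3) gives

$$
\sum_jI_j(0)\le(1-\delta\Gamma)^2\,\mathcal I.\tag{4.5}
$$

*General $\theta$.* Put $\eta=\delta\Gamma$. For $\theta'$ near $\theta$, and with $j=j(i)$,

$$
1+\theta_j'\psi_i\gamma_i=\eta\Big(1+\frac{\theta_j}{\eta}\psi_i\gamma_i\Big)+(1-\eta)\Big(1+\frac{\theta_j'-\theta_j}{1-\eta}\psi_i\gamma_i\Big).
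$$

Both brackets are probability densities. Generate each pair $(A_i,V_i)$ from this mixture. Condition on which pairs come from the first component and on their values. The law of what is conditioned on does not involve $\theta'$. What remains is a model (4.1) with a smaller set $\mathcal T$ and parameter $(\theta'-\theta)/(1-\eta)$, the fixed values being absorbed into the maps $\Phi_i$. Fisher information is convex under mixing, so (4.5) gives $\sum_jI_j(\theta)\le\mathcal I$.

*Conclusion.* The prior of each $\theta_j$ has Fisher information $\pi^2/\delta^2$. The van Trees inequality [Gill and Levit (1995)] states that

$$
E(\tilde\theta_j-\theta_j)^2\ge\frac1{EI_j(\theta)+\pi^2/\delta^2}.
$$

The Cauchy–Schwarz inequality now yields (4.2). $\square$

### 4.2. Construction of the alternatives

We find a model of the form (4.1) inside the chain. Fix $\varepsilon\in(0,1)$, then a large integer $R\ge\kappa$, and then disjoint balls $U_j\subset D$ of a small common radius, centered at the $x_j$. None of these depends on $n$.

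Call $i$ an *isolated visit of type $j$* if $X_i\in U_j$ and no other $X_{i'}$ with $|i'-i|\le4R$ lies in any of the balls. Condition on the set of isolated visits, their types, all other covariates and all responses. Moving an isolated $X_i$ within its ball changes none of this information, and no transition density involves two isolated visits. The covariates at isolated visits are therefore conditionally independent. Each has a density on its ball proportional to a product of $\kappa+1$ transition densities. By Assumption A.3, this density is at least $(1-\varepsilon)/|U_j|$ if the balls are small.

The following operation thus preserves the law $P$. Declare each isolated visit a *slot*, independently, with probability $1-\varepsilon$. At a slot, redraw $X_i$ uniformly on its ball. At the other isolated visits, redraw it from the normalized remainder of its conditional density.

For a slot $i$, put $A_i=X_i$ and $V_i=(Y_{i-R},\dots,Y_{i+R})$. Let $\mathcal G$ be generated by the slots, their types, and all covariates and responses that belong to no $A_i$ or $V_i$. The transition densities involving $A_i$ or $V_i$ involve only indices within $2R$ of $i$. It follows that, given $\mathcal G$:

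(a) all the $A_i$ and $V_i$ are independent;

(b) $A_i$ is uniform on $U_{j(i)}$;

(c) $V_i$ has its $P$-conditional law given $(X_{i'})_{i'\ne i}$, $(Y_{i'})_{|i'-i|>R}$ and the event $X_i\in U_{j(i)}$.

The law in (c) depends only on variables within $2R$ of $i$. Let $\mu_i^\circ$ and $\sigma_i^\circ$ be the mean and standard deviation of $Y_i$ under it. If $R$ is large and the balls are small, then (see Section A.6)

$$
|\sigma_0^\circ-\varsigma|\le\varepsilon\quad\text{on }\{X_0\in U_j\}.\tag{4.6}
$$

Put $\gamma_i=(Y_i-\mu_i^\circ)/(\sigma_i^\circ+\varepsilon)$. Then $|\gamma_i|\le2/\varepsilon$, and at a slot

$$
E(\gamma_i\mid\mathcal G)=0,\qquad E(\gamma_i^2\mid\mathcal G)\le1,\qquad E(\gamma_iY_i\mid\mathcal G)\ge(\sigma_i^\circ-\varepsilon)_+.
$$

Fix an infinitely differentiable function $\psi$, supported in the unit ball, with $\psi(0)=1$, $|\psi|\le1$ and $\int\psi=0$. Set

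$$
\delta=N^{-1/2}\log N,\qquad h=(\delta\log N)^{1/s},\qquad\psi_i=\psi\big((X_i-x_{j(i)})/h\big).
$$

For large $n$ and $\theta\in[-\delta,\delta]^J$, define $P_\theta$ by the same operation, except that at a slot of type $j$ the covariate is drawn from the density $(1+\theta_j\psi_i\gamma_i)/|U_j|$ on $U_j$.

The law $P_\theta$ is stationary, and the law of $\mathcal G$ does not depend on $\theta$. Neither does the law of the covariate sequence, since $E(\gamma_i\mid\mathcal G)=0$. The function $w$ becomes

$$
w(u)+\sum_j\theta_j\beta_j\psi\Big(\frac{u-x_j}h\Big),\qquad\beta_j=\frac{E[\gamma_0Y_0;\ 0\text{ is a slot of type }j]}{|U_j|}\ge0.\tag{4.7}
$$

A visit to $U_j$ at time 0 that is not isolated has probability at most $CR|U_j|^2$. By (4.6) and the regularity of $x_j$, sufficiently small balls therefore give

$$
\beta_j/f(x_j)\ge\sigma_*(x_j)-C\varepsilon,\tag{4.8}
$$

with $C$ independent of $\varepsilon$.

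We check that $P_{\theta_n}\to P$ for any choice of $\theta_n\in[-\delta,\delta]^J$. The Hölder norm of the perturbation in (4.7) is $O(\delta h^{-s})=o(1)$. The original chain is geometrically mixing, by Doeblin's condition. The new process is a sliding function, of fixed range, of that chain and an independent i.i.d. sequence. Hence all the $P_\theta$ lie in one class $\mathcal P(L')$. Finally, the density ratio for $M$ consecutive pairs lies between $(1-2\delta/\varepsilon)^M$ and $(1+2\delta/\varepsilon)^M$.

### 4.3. Completion of the proof

Condition on $\mathcal G$, and also on the $V_i$ at slots outside $\{1,\dots,n\}$, whose covariates are never read. The law of all this is free of $\theta$. Lemma 4.1 applies with $g=\tau-R$, $v=1$, $\Gamma=2/\varepsilon$ and $\varpi=Ch^d$. Since $\log(1/\varpi)\sim(d/2s)\log k$ and $\lceil n/g\rceil B\sim k$, we have $\mathcal I\sim N$. Also $\delta^{-2}=o(N)$.

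By (4.7), $m_{P_\theta}(x_j)=m(x_j)+\theta_j\beta_j/f(x_j)$. Taking $c_j=\omega_j\beta_j/f(x_j)$ in (4.2), we find $\theta_n$ for which

$$
N\sum_j\omega_j^2E_{P_{\theta_n}}[\tilde m_n(x_j)-m_{P_{\theta_n}}(x_j)]^2\ge(1-o(1))\Big(\sum_j\frac{\omega_j\beta_j}{f(x_j)}\Big)^2.
$$

As $\varepsilon$ was arbitrary, (4.8) proves (2.5). $\square$

## 5. Proof of Theorem 2.3

Write $x=(x^1,\dots,x^p)$, and let $\mathcal R$ be the right side of (2.6). Since $k_l\ge2B$, we have $\mathcal R\to0$ uniformly in the lags.

### 5.1. The upper bound

Let $K$ be a compactly supported step function on $\mathbb R^d$ with the first two properties in (3.1) (see Section A.2). Put

$$
h=\mathcal R^{1/(2s)},\qquad r=\lfloor nh^{2s+pd}\rfloor\ge1,\qquad K_i=h^{-pd}\prod_{l=1}^pK\Big(\frac{Z_{i+t_l}-x^l}h\Big).
$$

Let $\bar f$ and $\bar w$ be the averages of $K_i$ and $K_iY_i$ over the multiples of $r$ in $[1,n/2]$. The number of terms is of order $h^{-2s-pd}$. By Assumption A.4(ii) and (iii), both averages have mean squared error $O(h^{2s})$. The same holds for $\bar w/\max(\bar f,1/L)$ as an estimate of $m(x)$.

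To compute the averages, maintain $p$ lists. At time $t$, list $l$ holds those of the above indices $i$ for which $i+t_l\le t<i+t_{l+1}$ and the first $l$ kernel factors are nonzero. Each is stored with the product of these factors, which takes boundedly many values. An index leaving list $p$ is added into the two sums.

At most $M_l=\lceil g_l/r\rceil$ indices are eligible for list $l$ at any time. Give the list the capacity

$$
a_l=\lceil C_1(M_lh^{ld}+\log n)\rceil,
$$

and let the output be 0 if some capacity is ever exceeded.

Each set $\{i+t_1,\dots,i+t_l\}$ meets fewer than $p^2$ of its other translates. The eligible indices can therefore be split into $p^2$ classes within which these sets are disjoint. By Assumption A.4(i), any $u$ given indices of one class are all in the list with probability at most $(Ch^{ld})^u$. A class thus contributes $u$ or more indices with probability at most $(eCM_lh^{ld}/u)^u$. Take $u=\lceil a_l/p^2\rceil$ with $C_1$ large, and sum over classes, lists and times. The probability of an overflow is then $O(1/n)=O(\mathcal R)$, so the risk is $O(\mathcal R)$.

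Because $M_l/a_l\le h^{-ld}$, list $l$ occupies at most $Ca_l\log(1/h)$ bits. The definition of $h$ gives

$$
h^{-2s-(p-l)d}\le\frac{k_l}{\log k_l},\qquad\log(1/h)\le C\min(\log k_l,\log n).
$$

Hence

$$
a_l\log(1/h)\le C\Big(\frac{g_l}nh^{-2s-(p-l)d}+\log n\Big)\log(1/h)\le C(B+\log^2n).
$$

The two sums, suitably rounded, need $O(\log n)$ more bits. The total is at most $C_2(B+\log^2n)$. Now run the construction with $B/(2C_2)$ in place of $B$. This changes $\mathcal R$ by a bounded factor, and uses at most $B$ bits if $C_0\ge2C_2$.

### 5.2. The lower bound

Mark the integers by independent fair coins. Call $i$ a slot if it is marked and no other marked $i'$ has a set $\{i'+t_1,\dots,i'+t_{p+1}\}$ meeting that of $i$. The probability $\beta$ that 0 is a slot is at least $2^{-(p+1)^2}$.

Take $\psi$ as in Section 4.2, let $\varphi_0=\varphi-\int_D\varphi$, and let $|\theta|\le\delta=h^s$ with $h$ small. Given the slots, draw the tuple $(Z_{i+t_1},\dots,Z_{i+t_{p+1}})$ of each slot independently from the density

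$$
1+\theta\varphi_0(z_{p+1})\prod_{j=1}^p\psi\Big(\frac{z_j-x^j}h\Big)\quad\text{on }D^{p+1}.\tag{5.1}
$$

Draw all remaining $Z_i$ independently and uniformly on $D$.

The series is stationary, and its conditional densities given the past are at most 2. Each pair $(X_i,Y_i)$ is independent of $(X_0,Y_0)$, except for a number of values of $i$ bounded in terms of $p$. Every proper subvector under (5.1) is uniform. Thus $f=1$ and

$$
m(u)=\int_D\varphi+\theta\beta\Big(\int_D\varphi_0^2\Big)\prod_{j=1}^p\psi\Big(\frac{u^j-x^j}h\Big).
$$

Assumption A.4 therefore holds for a sufficiently large $L$. Estimating $m(x)$ amounts to estimating $\theta$, up to a factor bounded away from 0.

Condition on the slots and on all observations outside the slot tuples contained in $[1,n]$. Their law is free of $\theta$. Fix $l\le p$. For each remaining slot, let $A$ be its first $l$ entries and $V$ the others, and index the slot by the arrival time of its $l$th entry. Lemma 4.1 applies with $J=1$, $g=g_l$, $\varpi=Ch^{ld}$, $v=Ch^{(p-l)d}$ and $\Gamma=2$. The minimax risk is consequently at least

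$$
C^{-1}\Big\{\frac{h^{(p-l)d}k_l}{\log(1/h)}+h^{-2s}\Big\}^{-1}.
$$

The choice $h^{2s+(p-l)d}=\log k_l/k_l$ gives the $l$th term of the sum in (2.6).

Finally, the Fisher information of all the tuples together is at most $Cnh^{pd}$. The van Trees inequality with $h=n^{-1/(2s+pd)}$ gives the first term of (2.6). The largest of the $p+1$ terms is at least $\mathcal R/(p+1)$. $\square$

## APPENDIX

**A.1. Proof of relation (2.2) almost everywhere.** For fixed $q$, minimize over $\mu(c)$ and $\rho(c)$ for each value $c$ of $W_0^q$. The infimum of $E(H\mid X_0=x)$ at level $q$ is

$$
E\big[\operatorname{var}(Y_0\mid X_0,W_0^q)^{1/2}\bigm|X_0=x\big].
$$

These infima decrease in $q$. The $\sigma$-fields $\sigma(X_0,W_0^q)$ increase to $\mathcal X$, so martingale convergence and dominated convergence show that the limit is $\sigma_*(x)$ almost everywhere. Lebesgue's differentiation theorem, applied to countably many bounded functions, gives the remaining requirements for regularity. $\square$

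**A.2. Proof of relation (3.1).** The functionals $e\mapsto\int u^\beta e(u)\,du$, $|\beta|\le\lceil s\rceil$, are linearly independent on the step functions supported in $[-1,1]^d$. There are therefore step functions $e_\beta$ whose $\beta$th moment is 1 and whose other moments of order at most $\lceil s\rceil$ vanish. The function $e_0$ serves in Section 5.1. For (3.1), take

$$
K(u)=K_0(u)-\sum_{0<|\beta|\le\lceil s\rceil}\Big(\int y^\beta K_0(y)\,dy\Big)M^{-d-|\beta|}e_\beta(u/M).
$$

It has the required moments, and $\int|K-K_0|\le C/M\le1/q$ for large $M$. $\square$

**A.3. Proof of relation (3.3).** We have $|F_i|\le Ch^{-d}1(X_i\in A)$ for a set $A\subset D$ with $|A|\le Ch^d$. The absolute covariance of two terms at lag $l$ is at most $Ch^{-d}$ for every $l$. For $l\ge q$ it is at most $C$, by Assumption A.1(ii). For $l\ge4q$ it is at most $Ch^{-2d}l^{-2}$, by Assumption A.1(i) and the inequality $|\operatorname{cov}(U,V)|\le4\alpha\|U\|_\infty\|V\|_\infty$. Use the second bound up to $l=h^{-d}$ and the third beyond it. The sum over all lags is $O(h^{-d})$. $\square$

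**A.4. Proof of relation (3.7).** In either phase, $|z_i/\pi_i|\le C\ell/a$. Given the data, the probabilities $\pi_i$ and the selections, the contributions of the blocks to $T-T'$ are independent and centered. The variance formula for simple random sampling gives

$$
E(T-T')^2\le C\Big(\frac\ell a\Big)^2\sum_b\frac{E[\nu_b(\nu_b-a)_+]}a.\tag{A.4.1}
$$

Given the data and the $\pi_i$, the count $\nu_b$ has mean $\bar\nu_b=\sum_{i\in b}\pi_i$ and variance at most $\bar\nu_b$.

In the pilot phase, (3.3) and $\ell h^d\to\infty$ give $E\nu_b^2\le Ca^2$. Hence both $E(T-T')^2$ and $E(T'-\sum_iz_i)^2$ are at most $C(\ell/a)^2aG_0$. Another use of (3.3) yields

$$
E(\hat e_{cj}-e_{cj})^2\le\frac C{aG_0}+\frac C{\ell G_0h^d}\to0.
$$

We have $1/q\le\sum_cp_c\le2q$, so the truncations in $\hat\Sigma$ leave the population quantities unchanged. It follows that

$$
p_c\big(|\hat\mu_c-\mu_c|+|\hat\rho_c-\rho_c|\big)\to0,\qquad\hat\Sigma-\sum_cp_c\rho_c\to0,\tag{A.4.2}
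$$

boundedly in probability. The convergence is uniform in $P$. Indeed, for any $\eta>0$, the first expression is at most $4\eta$ if $p_c\le\eta$, while $\mu_c$ and $\rho_c$ are uniformly continuous functions of the $e_{cj}$ where $p_c\ge\eta/2$.

In a main block,

$$
\frac{\bar\nu_b}a=\sum_c\frac{\hat\rho_c}{\hat\Sigma}\cdot\frac1\ell\sum_{i\in b}|K_i|1(W_i=c).
$$

The coefficients $\hat\rho_c/\hat\Sigma$ are bounded. By (3.3) and (A.4.2), $\bar\nu_b/a\to1$ in $L^2$, uniformly in $b$. This does not require the two phases to be independent. Since $a\to\infty$, also $\nu_b/a\to1$ in $L^2$. Now $\nu(\nu-a)_+\le(\nu-a)^2+a|\nu-a|$, so (A.4.1) gives $E\zeta'^2=o(1/(aG))$. This is the first part of (3.7).

For the second part,

$$
aG\operatorname{var}(\zeta\mid\mathcal D)=\hat\Sigma\cdot\frac1{\ell G}\sum_i(1-\pi_i)\frac{|K_i|(Y_i-\hat\mu_{W_i})^2}{\hat\rho_{W_i}}.
$$

The factors $1-\pi_i$ tend uniformly to 1. Expand the square, group the terms by the value of $W_i$, and apply (3.3). The right side then differs by $o(1)$ in $L^1$ from

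$$
\hat\Sigma\sum_cp_c\frac{\sigma_c^2+(\hat\mu_c-\mu_c)^2}{\hat\rho_c}.
$$

Relation (A.4.2) and $N/(aG)\to(q+4)/(q-1)$ finish the proof. $\square$

**A.5. Proof of relation (4.4).** For $\lambda\ge0$, expansion of the exponential gives

$$
\log Ee^{\pm\lambda\psi_i}\le\varpi(e^\lambda-1-\lambda).
$$

Put $y=|E_Q\psi_i|\le1$. By the variational inequality for relative entropy, $\Delta\ge\lambda y-\varpi(e^\lambda-1-\lambda)$. Maximizing over $\lambda$ gives $\Delta\ge\varpi b(y/\varpi)$, where $b(z)=(1+z)\log(1+z)-z$ is Bennett's function. The ratio

$$
\frac{b(z)}{z^2}=\int_0^1\frac{1-t}{1+tz}\,dt
$$

decreases in $z$. Therefore $\Delta\ge y^2\varpi b(1/\varpi)\ge y^2[\log(1/\varpi)-1]$. $\square$

**A.6. Proof of relation (4.6).** Let the transition density lie between $1/\Lambda$ and $\Lambda$. Form the strings $\mathbf Y_u=(Y_{u\kappa},\dots,Y_{u\kappa+\kappa-1})$, and put $M=\lfloor R/\kappa\rfloor$. Condition on $\mathcal X$ and on the strings with $|u|\ge M$. The other strings have a density proportional to a product of factors that link neighboring strings and lie between $\Lambda^{-\kappa}$ and $\Lambda^\kappa$.

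Read in either direction, these strings form a Markov chain. Each of its transition densities is proportional to a product of two functions whose ratio of maximum to minimum is at most $\Lambda^{2\kappa}$. It is therefore at least $\Lambda^{-4\kappa}$. By Doeblin's contraction, applied to one end at a time, changing $\mathbf Y_{-M}$ and $\mathbf Y_M$ changes the conditional law of $Y_0$ by at most $2(1-\Lambda^{-4\kappa})^M$ in total variation.

The law of $Y_0$ given $\mathcal X$, and its law given $\mathcal X$ and $(Y_i)_{|i|>R}$, are both averages of these conditional laws. They differ by at most the same amount.

Next, replace the conditioning on $X_0$ by conditioning on $\{X_0\in U_j\}$. This averages the product of $\kappa+1$ transition densities over $U_j$. It changes the conditional density by a factor that tends uniformly to 1 as the balls shrink. Since $|Y_0|\le1$, closeness in total variation implies closeness of the standard deviations, and (4.6) follows. $\square$
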